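# Sharp consistency thresholds for sieve deconvolution of mixture distributions with boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the lattice sieve estimators of Lee et al. (2013) for a mixture of known atoms and a continuous distribution, observed with measurement error. Their consistency theorem assumes regular errors, a compactly supported bounded density, $r=o(n)$ bins, and a fixed cap on the fitted bin heights. We prove almost sure weak convergence for every error density and every identifiable target that the sieve can approximate, provided that either the cap is bounded or the binwidth is at least of order $1/n$. A counterexample shows that this alternative cannot be weakened. With a bounded cap, convergence is uniform and $r$ may grow at any rate. We then find the exact threshold for the uncapped estimator when the errors are normal, the density is bounded away from zero and infinity on a known interval, and there is one atom at its left end. In that setting the pointmass is estimated consistently if and only if $r=o\{(\log n/\log\log n)^4\}$, and $r\asymp(\log n/\log\log n)^2$ gives the minimax rate.

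**AMS subject classifications:** Primary 62G05, 62G20; secondary 41A17.

**Keywords and phrases:** Boundary effect, consistency, maximum likelihood, measurement error, pointmass, sieve method.

**Contents:** 1 Introduction. 2 Model and methodology. 3 Consistency of the sieve estimators. 4 Technical details. References.

## 1. Introduction

In virus mutation experiments, a mutation is either silent or has a positive effect, and the effect is measured with normal error. The target distribution therefore has an atom at zero and a continuous part whose support begins at that atom. The mass of the atom, which is the frequency of silent or absent mutations, is of direct scientific interest.

For such data, Lee et al. (2013) proposed maximum likelihood over the known atoms and a lattice of $r$ points with spacing $h$. Their Theorems 1 and 2 give strong consistency under the following assumptions:

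1. the continuous part has a bounded, compactly supported density;
2. the target is identifiable, and the error density satisfies logarithmic moment and variance conditions;
3. $r\to\infty$ and $r=o(n)$;
4. every fitted lattice weight is at most a fixed multiple of $h$.

They describe the third condition as the weakest of its type. They regard the fourth, which we call the *cap*, as unnecessary in practice for smooth densities, and the estimator in their methodology section does not impose it. We determine what these two conditions do.

Related work falls into three groups. The first uses Fourier inversion to estimate an atom and a density (van Es et al., 2008; Lee et al., 2010), with rates given by Gugushvili et al. (2011). It does not use the boundary.

The second concerns consistency of likelihood methods for mixtures. The classical results require continuity of the kernel (Kiefer and Wolfowitz, 1956; Pfanzagl, 1988; see Chen, 2017). Closest to our first theorem is the work of Baraud and Birgé (2018), who show that maximum likelihood on a convex model is a $\rho$-estimator. Their risk bounds need no regularity of the densities, and in effect give weak consistency of the standard sieve estimator when $r=o(n)$. We show that the true boundary is $r=O(n)$, and that it disappears under a bounded cap.

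The third group studies normal mixtures. It includes nearly parametric rates for the density of the observations (Zhang, 2009; Han, Martínez León and Qian, 2026), bounds on the number of fitted atoms (Polyanskiy and Wu, 2020; Han, Shen and Wu, 2026), and adaptation to finitely supported targets (Zhang and Volgushev, 2026). For computation, a grid as fine as is feasible has been recommended (Feng and Dicker, 2018). These results do not control the weight fitted at a prescribed atom adjoining a continuous component.

Our second theorem concerns that weight, for normal errors and a density bounded above and below on a known interval. Without the cap, the weight is inconsistent as soon as $r$ reaches the order $(\log n/\log\log n)^4$. On lattices of larger order, the estimator reports no atom at all with probability bounded away from zero. Below the threshold it is strongly consistent. To our knowledge, neither of our two thresholds has been identified before.

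Section 2 defines the estimators. Section 3 states the conditions and theorems, and Section 4 contains the proofs.

## 2. Model and methodology

### 2.1. Model

We observe independent copies $Y_1,\dots,Y_n$ of $Y=X+Z$. Here $X$ and $Z$ are independent, and $Z$ has a known, finite-valued density $f_Z$. The distribution of $X$ is
$$
F=\sum_{l=1}^{\nu}\pi_l\delta_{a_l}+\pi_{\nu+1}F_c ,
$$
where the distinct points $a_l$ are known and $F_c$ is continuous. For a distribution $G$ we write $f_G=f_Z*G$, and we put $f_Y=f_F$.

### 2.2. The standard sieve estimator

Take a deterministic lattice $x_1<\dots<x_r$ with spacing $h$, depending on $n$, and let $I_n=[x_1-h/2,x_r+h/2]$. Given a cap $K_n\in(0,\infty]$, the sieve $\mathcal S_n$ consists of the distributions
$$
G=\sum_{l=1}^{\nu}p_l\delta_{a_l}+p_{\nu+1}\sum_{j=1}^r\theta_j\delta_{x_j},\qquad \theta_j\le K_nh,
$$
where $p$ and $\theta$ are probability vectors. This set is convex. The case $K_n=\infty$ is the uncapped sieve.

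The standard sieve estimator $\hat F$ maximizes $\ell(G)=\sum_i\log f_G(Y_i)$ over $\mathcal S_n$. Any observation at which all the densities $f_G$, $G\in\mathcal S_n$, vanish is omitted from this sum. We write $\hat\pi_l$ for the fitted $p_l$, and $\hat f=f_{\hat F}$.

### 2.3. Penalized sieve estimators

The penalized estimator maximizes $\ell(G)-\lambda\,\mathrm{Pen}(\theta)$. Suppose that the penalty is uniformly bounded and $\lambda=o(n)$, as in Theorem 2 of Lee et al. (2013). Then
$$
\ell(\hat F)\ge\max_{G\in\mathcal S_n}\ell(G)-n\epsilon_n,\qquad \epsilon_n\to0. \tag{2.1}
$$
Their hybrid estimator also satisfies (2.1) under these conditions, as does the standard estimator.

## 3. Consistency of the sieve estimators

### 3.1. Arbitrary errors

We use two conditions:

- (A1) $h\to0$, and some sequence $F_n\in\mathcal S_n$ converges weakly to $F$;
- (A2) $F$ is the only distribution $G$ for which $f_G=f_Y$ almost everywhere.

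The approximation in (A1) is necessary for consistency. When $h\to0$ and the sieves are nonempty, it holds if $F_c$ has a density $f_c$ with $\int_{I_n}\min(f_c,K_n)\to1$. To see this, give each lattice point at least the integral of $\min(f_c,K_n)$ over its bin.

Condition (A2) is automatic for compactly supported $F$. Indeed, $f_G=f_Y$ forces the characteristic functions of $G$ and $F$ to agree near zero, so their moments agree, and these determine $F$.

Define
$$
B_n=\min\{K_n,(nh)^{-1}\}.
$$

**Theorem 1.** *In (i) and (ii), let $f_Z$ be any density, assume (A1) and (A2), and let $\hat F\in\mathcal S_n$ satisfy (2.1).*

*(i) If $\sup_nB_n<\infty$, then $\hat F\to F$ weakly with probability 1.*

*(ii) If $\sup_nK_n<\infty$, then with probability 1, $\sup_x|\hat F(x)-F(x)|\to0$ and $\hat\pi_l\to\pi_l$ for each $l$.*

*(iii) Suppose that $\sup_nB_n=\infty$ and $F$ has compact support. Suppose also that some nondegenerate closed interval lies in $I_n$ for all large $n$, and misses both the support of $F$ and the points $a_l$. Then there is a strictly positive error density for which the standard sieve estimator does not converge weakly to $F$, even in probability.*

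Part (ii) contains both theorems of Lee et al. (2013). It removes their moment and variance conditions on $f_Z$, their upper bound on $r$, and compactness of the support. For an uncapped lattice on a fixed interval, (i) and (iii) show that weak consistency for all errors and all approximable targets holds exactly when $r=O(n)$.

### 3.2. Normal errors and a boundary atom

Weak convergence does not imply convergence of $\hat\pi_l$, because mass can pass from an atom to a neighbouring lattice point. We quantify this under the following conditions:

- (N1) $Z$ is $N(0,\sigma^2)$, $\nu=1$, $a_1=0$ and $0<\pi_1<1$;
- (N2) $F_c$ is supported on $[0,b]$, where it has a density $f_c$ bounded away from zero and infinity;
- (N3) $x_j=(j-\frac12)h$, $h=b/r$, $r\to\infty$ and $K_n=\infty$.

No continuity of $f_c$ is required. Put
$$
m=\frac{\log n}{\log\log n}.
$$

**Theorem 2.** *Assume (N1)–(N3), and let $\hat F$ be the standard sieve estimator. There are constants $c,C>0$ with the following properties.*

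*(i) With probability 1, for all large $n$,*
$$
|\hat\pi_1-\pi_1|\le C\Big(\frac1r+\frac r{m^4}\Big).
$$

*(ii) If $r/m^2\to\infty$, then*
$$
\liminf_{n\to\infty}\Pr\{\pi_1-\hat\pi_1\ge c\min(1,r/m^4)\}>0 .
$$
*If $r/m^4\to\infty$, then $\liminf_n\Pr(\hat\pi_1=0)>0$.*

*(iii) The following are equivalent: $r=o(m^4)$; $\hat\pi_1\to\pi_1$ in probability; $\sup_x|\hat F(x)-F(x)|\to0$ with probability 1.*

The failure in (ii) occurs for the exact maximizer of the likelihood, and at every fixed target satisfying the conditions, however smooth its density is on $[0,b]$. We do not determine the threshold for interior atoms or for caps that are finite but unbounded.

### 3.3. Selection of $r$

The bound in Theorem 2(i) is smallest for $r\asymp m^2$, and the resulting rate cannot be improved.

**Corollary.** *Assume (N1)–(N3), and fix $0<c_1<C_1<1/b$. Consider the targets with $c_1\le(1-\pi_1)f_c\le C_1$ on $[0,b]$. If $r\asymp m^2$, then $\hat\pi_1-\pi_1=O_p(m^{-2})$ uniformly over this class. No estimator has error $o_p(m^{-2})$ uniformly over it.*

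The scale $m$ is the familiar number of recoverable moments in compactly supported normal deconvolution (Meister, 2007; Wu and Yang, 2020). The increased resolution of polynomials at an endpoint was exploited in a one-sided normal model by Carpentier et al. (2021).

## 4. Technical details

We write $P_n$ for the empirical distribution and $P$ for the law of $Y$. Positive constants $c,C$ may change from line to line. Auxiliary notation in Section 4.1, other than $\psi$, is local to it.

### 4.1. Proof of Theorem 1

We use three standard facts (Devroye and Lugosi, 2001, Chapters 2–4).

- If a class of sets picks out at most $S$ subsets from any $n$ points, then $E\sup_A|(P_n-P)A|\le C\{\log(2S)/n\}^{1/2}$. Integration over level sets extends this to bounded functions.
- Half-spaces in $\mathbb R^s$ pick out at most $\{en/(s+1)\}^{s+1}$ subsets when $n>s$.
- If $\Delta$ is a supremum of $|(P_n-P)v|$ over functions with $|v|\le1$, then $\Pr(\Delta>E\Delta+t)\le e^{-nt^2/2}$.

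Let $\psi(u,v)=(u-v)/(u+v)$, with $\psi(0,0)=0$. For densities $f$ and $g$, the Cauchy–Schwarz inequality gives
$$
\int\psi(f,g)g=-\frac12\int\frac{(f-g)^2}{f+g}\le-\frac14\|f-g\|_1^2. \tag{4.1}
$$

**Part (i).** Put $g_n=f_{F_n}$. Since translation is continuous in $L^1$, (A1) gives $\|g_n-f_Y\|_1\to0$. Following the convexity argument of Pfanzagl (1988) and van de Geer (2000), compare $\hat F$ with $(\hat F+F_n)/2$ in (2.1). As $\log x\le x-1$, this gives $P_n\psi(\hat f,g_n)\ge-\epsilon_n$. Hence
$$
\tfrac14\|\hat f-g_n\|_1^2\le\epsilon_n+\|g_n-f_Y\|_1+\Delta_n,\qquad
\Delta_n=\sup_{G\in\mathcal S_n}|(P_n-P)\psi(f_G,g_n)| .
$$
It suffices to prove $E\Delta_n\to0$. The Borel–Cantelli lemma then gives $\|\hat f-f_Y\|_1\to0$ almost surely. This makes $\hat F$ tight, and (A2) identifies every limit point as $F$.

Fix $\delta>0$. Choose first $R$ large and then $\tau$ small, so that the sets
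$$
A_n=\{y:|y|\le R,\ g_n(y)\ge\tau,\ f_Y(y)\le1/\tau\}
$$
satisfy $\limsup P(A_n^c)\le\delta$. This is possible because $P(|Y|\le R,\,g_n(Y)<\tau)\le2R\tau+\|g_n-f_Y\|_1$.

Write $f_Z=k+\rho$, where $k\ge0$ is continuous with compact support and $\|\rho\|_1\le\varepsilon$. On $A_n$, the function $\psi(\cdot,g_n)$ is Lipschitz with constant $2/\tau$. Therefore
$$
|\psi(f_G,g_n)-1_{A_n}\psi(k*G,g_n)|\le1_{A_n^c}+2e_G,\qquad
e_G=1_{A_n}\min(1,|\rho|*G/\tau).
$$
The functions $k*G$ are totally bounded in $C[-R,R]$, so the expected uniform deviation of $1_{A_n}\psi(k*G,g_n)$ tends to zero. Also $Pe_G\le\varepsilon/\tau^2$. It remains to bound $E\sup_GP_ne_G$, to which the atoms $a_l$ contribute at most $\nu\varepsilon/\tau^2$.

For the lattice part, let $N=\lceil2R/h\rceil$ and
$$
\kappa_j(y)=\tau^{-1}1_{A_n}(y)\sum_{i\in\mathbb Z}|\rho|\{y-x_1-(j+iN)h\},\qquad0\le j<N .
$$
Since $Nh\ge2R$, we have $P\kappa_j\le\varepsilon/\tau^2$. Let $B=\sup B_n$. Each $n$ falls under one of two cases.

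If $K_n\le B$, the lattice part is at most $Bh\sum_j\kappa_j$. For large $n$ its mean is at most $B(2R+1)\varepsilon/\tau^2$.

Otherwise $N\le B'n$, where $B'=2RB+1$. The lattice part is at most $\min(1,\sum_jw_j\kappa_j)$, where $w_j$ is the lattice mass in the $j$th residue class. Let $s=\lceil\alpha n\rceil$, with $\alpha$ small. Terms with $w_j\le1/s$ sum to at most $s^{-1}\sum_j\kappa_j$, which has mean at most $B'\varepsilon/(\alpha\tau^2)$.

Fewer than $s$ terms remain, and there are at most $(eB'/\alpha)^s$ choices for their indices. For each choice, the level sets of their sum are half-spaces in at most $s$ variables. Their sum, truncated at 1, therefore contributes at most
$$
\varepsilon/\tau^2+C\{\alpha\log(eB'/\alpha)\}^{1/2}
$$
for large $n$. Letting $n\to\infty$, $\varepsilon\to0$, $\alpha\to0$ and $\delta\to0$, in that order, proves (i).

**Part (ii).** The lattice part of $\hat F$ gives mass at most $C(t+h)$ to an interval of length $t$. All its weak limit points are therefore continuous. By (i) and uniqueness of the atomic decomposition, $\hat\pi_l\to\pi_l$ and the lattice part converges weakly to $\pi_{\nu+1}F_c$. Convergence of distribution functions to a continuous limit is uniform.

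**Part (iii).** Let $\mathcal J$ be the given interval and $\mathcal J'$ its middle third. With $\phi$ the standard normal density, put $p=\frac12\int_{\mathcal J'}\phi*F>0$. For integers $n_k$ to be chosen, define
$$
f_Z(z)=\frac{\phi(z)}2+\sum_{k\ge1}\frac{\varepsilon_k}{2w_k}1(0<|z|\le w_k),\qquad
\varepsilon_k=2^{-k-1},\quad w_k=\frac2{p\,n_kB_{n_k}} .
$$
Let $M_k=1+\sum_{i<k}\varepsilon_i/(2w_i)$. Choose the $n_k$ successively so that $w_k$ decreases, $w_1<|\mathcal J|/3$, and
$$
M_k/(\varepsilon_kB_{n_k})\to0,\qquad n_kr_{n_k}w_{k+1}\to0 .
$$
On $\mathcal J'$ the density of $Y$ is $\frac12\phi*F\le1$, whatever these choices are.

Take $n=n_k$ and $w=w_k$, so that $w\ge h$ and $nw\to0$. Let $\mathcal I$ index the observations in $\mathcal J'$ that are more than $2w$ from all the others in $\mathcal J'$. The expected number excluded by this requirement is at most $4n^2w=o(n)$. Thus, with probability tending to 1, $|\mathcal I|\ge pn/2$ and no observation in $\mathcal J'$ is within $w_{k+1}$ of the lattice.

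The intervals $[Y_i-w,Y_i+w]$, $i\in\mathcal I$, are disjoint and lie in $\mathcal J$. Each contains between $w/h$ and $3w/h$ lattice points. The uniform distribution $G$ on these points has weights at most $2h/(pnw)\le K_nh$, so $G\in\mathcal S_n$. Moreover $f_G(Y_i)\ge\varepsilon_k/(6nw)$ for $i\in\mathcal I$.

Optimality on a convex set gives $P_n(f_G/\hat f)\le1$. By the Cauchy–Schwarz inequality,
$$
\frac{|\mathcal I|^2\varepsilon_k}{6n^2w}\le\sum_{i\in\mathcal I}\hat f(Y_i)\le nM_k+\frac{\varepsilon_k}{2w}\hat F(\mathcal J).
$$
Hence $\hat F(\mathcal J)\ge p^2/12-o(1)$. Since $\mathcal J$ is closed and $F(\mathcal J)=0$, weak convergence fails. ∎

### 4.2. Proof of Theorem 2(i)

From now on assume (N1)–(N3), and rescale so that $\sigma=1$. Write $\pi=\pi_1$, $\hat\pi=\hat\pi_1$ and $f=(1-\pi)f_c$.

For polynomials of degree at most $k$, with norms taken on $[0,b]$, we use the classical inequalities
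$$
\|p'\|_\infty\le Ck^2\|p\|_\infty,\qquad\|p'\|_1\le Ck^2\|p\|_1,\qquad\|p\|_\infty\le Ck^2\|p\|_1 \tag{4.2}
$$
(Hille et al., 1937; Borwein and Erdélyi, 1995). Below, $c_0$ is a sufficiently small positive constant.

**Lemma 1.** *Let $f_*$ lie between fixed positive constants on $[0,b]$. If $\deg p\le k$, $hk^2\le c_0$, $\delta\ge0$, and $p(x_j)\le\delta$ for $2\le j\le r$, then $\int pf_*\le-c\|p\|_1+C\delta$.*

*Proof.* Every point of $[0,b]$ is within $2h$ of one of these $x_j$. Hence
$$
\textstyle\int p_+\le b\delta+4h\|p'\|_1\le b\delta+Cc_0\|p\|_1 .
$$
Now use $pf_*\le-c|p|+Cp_+$. ∎

Define the likelihood gradient
$$
D(x)=P_n\{\phi(Y-x)/\hat f(Y)\}-1 .
$$
The optimality conditions (Lindsay, 1983) state that $D\le0$ on $\{0,x_1,\dots,x_r\}$, with equality on the support of $\hat F$. We work on the event $P_ne^{Y^2/8}\le C$, which holds almost surely for all large $n$.

**Lemma 2.** *If $k$ is large and $hk^2\le c_0$, then $\int D\,dF\le-c\|D\|_1+(C/\sqrt k)^k$.*

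*Proof.* Since $\hat f(y)\ge c\,\phi(y)e^{-b|y|}$, we have $|D(x)|\le e^{C(1+|x|^2)}$ for complex $x$. Cauchy's estimate on $|x|=\sqrt k$ shows that, on $[0,b]$, $D$ is within $(C/\sqrt k)^k$ of its Taylor polynomial of degree $k$. Apply Lemma 1 to this polynomial and use $D(0)\le0$. ∎

**Lemma 3.** *If $k$ is large, $hk^2\le c_0$ and $\|\hat f-f_Y\|_1\le k^{-k/5}$, then*
$$
\pi-\frac C{hk^4}\le\hat\pi\le\pi+\frac C{k^2}-\frac12\hat F\{x_1\}.
$$

*Proof.* The Hermite polynomials satisfy $E\,\mathrm{He}_j(x+Z)=x^j$ and
$$
|\mathrm{He}_j(y)|=|E(y+iZ)^j|\le(|y|+\sqrt j)^j. \tag{4.3}
$$
For $j\le k/10$ it follows that
$$
\Big|\int x^j\,d(\hat F-F)\Big|\le\|\hat f-f_Y\|_1^{1/2}\Big\{\int\mathrm{He}_j^2\,(\hat f+f_Y)\Big\}^{1/2}\le k^{-k/10}(Ck)^{k/20}.
$$
The absolute coefficients of a polynomial $p$ of degree at most $k/10$ sum to at most $C^k\|p\|_\infty$. For such $p$, therefore, $|\int p\,d(\hat F-F)|\le k^{-4}\|p\|_\infty$.

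Take $N=\lfloor k/30\rfloor$ and define $p$ by
$$
p(b\sin^2\vartheta)=\Big(\frac{\sin N\vartheta}{N\sin\vartheta}\Big)^6 .
$$
It has degree $3(N-1)$, and satisfies $p(0)=1$ and $0\le p(x)\le\min\{1,b/(N^2x)\}^3$. Applying the preceding bound to $p$ and $xp$ gives
$$
\pi-k^{-4}\le\int p\,d\hat F\le\pi+Ck^{-2},\qquad\int xp\,d\hat F\le Ck^{-4}.
$$
All lattice points are at least $h/2$, which yields the lower bound on $\hat\pi$. By (4.2), $p(x_1)\ge1/2$, which yields the upper bound. ∎

To prove (i) we may restrict attention to those $n$ with $r\le m^4$, since the bound is trivial otherwise. Let $k=\lfloor\min\{m,(c_0/h)^{1/2}\}\rfloor$. Then $k\to\infty$ and $k^k\le n$. Since $(1-x)/(1+x)\ge(1-x)/2$ for $x\ge0$, Lemma 2 gives
$$
P_n\psi(\hat f,f_Y)\ge-\tfrac12\int D\,dF\ge-(C/\sqrt k)^k .
$$
The level sets of $\psi(f_G,f_Y)$ are half-spaces in $r+1$ variables. By the facts in Section 4.1, the uniform deviation of these functions is at most $n^{-9/20}$, almost surely for large $n$. Then (4.1) gives $\|\hat f-f_Y\|_1\le k^{-k/5}$. Lemma 3 completes the proof, because
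$$
k^{-2}+(hk^4)^{-1}\le C\{h+(hm^4)^{-1}\}.\qquad∎
$$

### 4.3. A space of entire functions

The proof of Theorem 2(ii) is guided by the principal representations of a moment sequence, one of which omits a given endpoint (Karlin and Studden, 1966). We shall count the zeros of $D$ exactly and determine its sign. Complex analysis was used to bound such zero counts by Polyanskiy and Wu (2020).

Until the last step of Section 4.5, translate $[0,b]$ to $[-L,L]$, where $L=b/2$. Put
$$
\Lambda(y)=\frac{f_Y(y)}{\phi(y)}=\int e^{xy-x^2/2}\,dF(x),\qquad w=\frac\phi\Lambda=e^{-V}.
$$
Then $\Lambda^{\pm1}\le Ce^{L|y|}$, $|V'(y)-y|\le L$ and $1\le V''\le1+L^2$.

For $v\in L^2(w)$ let $\tilde v(x)=\int e^{xy}v(y)w(y)\,dy$. These entire functions form a Hilbert space $\mathcal H$ with $\|\tilde v\|=\|v\|_{L^2(w)}$. Let $q_j$ be the orthonormal polynomials for $w$, with positive leading coefficients. Then $M_j=\tilde q_j$ is an orthonormal basis of $\mathcal H$. The closed span $\mathcal H_j$ of $\{M_i:i\ge j\}$ consists of the members of $\mathcal H$ vanishing to order at least $j$ at zero.

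**Lemma 4.**

*(a) If $H\in\mathcal H_j$ and $j\ge1$, then $H/x\in\mathcal H_{j-1}$ and $\|H/x\|\le j^{-1/2}\|H\|$.*

*(b) We have $M_j(x)=\rho_jx^jg_j(x)$, where $g_j(0)=1$, $\rho_j>0$ and $\sqrt j\,\rho_j/\rho_{j-1}\to1$.*

*(c) On $|x|\le\sqrt j/2$, the function $g_j$ has no zeros, and $|H(x)|\le2\|H\|\,|M_j(x)|$ for all $H\in\mathcal H_j$.*

*(d) On each fixed disc, $c\le|g_j|\le C$ for all large $j$.*

*Proof.* (a) Let $A$ be the closure of the operator $v\mapsto-v'+V'v$ on $C_c^\infty$. Integration by parts gives $\widetilde{Av}=x\tilde v$ and the standard identity
$$
\|Av\|^2=\|v'\|^2+\int V''|v|^2w\ge\|v'\|^2+\|v\|^2 .
$$
Thus $A$ has closed range. The orthogonal complement of that range consists of the constants.

We claim that $\|Av\|^2\ge(j+1)\|v\|^2$ whenever $v$ is in the domain of $A$ and $\tilde v\in\mathcal H_j$. This holds for $j=0$. For $j\ge1$, write $v=Av_1$. Then $\tilde v_1\in\mathcal H_{j-1}$, and by induction
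$$
\|v\|^2=\langle v_1,v'\rangle\le j^{-1/2}\|v\|\,\|v'\| .
$$
So $\|v'\|^2\ge j\|v\|^2$, which proves the claim. Every $H\in\mathcal H_j$, $j\ge1$, equals $\widetilde{Av_1}$ with $\tilde v_1\in\mathcal H_{j-1}$, and (a) follows.

(b) Write $yq_j=\alpha_{j+1}q_{j+1}+\beta_jq_j+\alpha_jq_{j-1}$. Integration by parts gives $\int V'q_j^2w=0$ and $\int V'q_jq_{j-1}w=j/\alpha_j$. Hence $|\beta_j|\le L$ and $|\alpha_j-j/\alpha_j|\le L$, so $\alpha_j=\sqrt j+O(1)$. Since $\rho_j=\langle y^j,q_j\rangle/j!$, we have $\rho_j/\rho_{j-1}=\alpha_j/j$.

(c) Evaluation at $x$ has norm $\kappa_j=\{\sum_{i\ge j}|M_i(x)|^2\}^{1/2}$ on the complexification of $\mathcal H_j$. This is positive for $x\ne0$, because $e^{xy}$ is not a polynomial in $y$. By (a), $\kappa_{j+1}\le\kappa_j/2$ on the stated disc. Hence $|M_j(x)|^2\ge\frac34\kappa_j^2$.

(d) By the recurrence, $\langle y^i,q_j\rangle/\langle y^j,q_j\rangle$ is a polynomial with nonnegative coefficients in the $\beta_l$ and $\alpha_l^2$. Replace these by their bounds $L$ and $Cl$, which are the recurrence coefficients of $N(L,C)$. For that distribution every $g_j$ equals $e^{Lx+Cx^2/2}$. Thus $|g_j(x)|\le e^{L|x|+C|x|^2/2}$. The lower bound follows from (c), $g_j(0)=1$, and Harnack's inequality applied to $C-\log|g_j|$ on a larger disc. ∎

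For a large integer $d$, set
$$
g=g_d,\qquad\omega=\rho_d(L/2)^d,\qquad t=\sqrt d/(2L).
$$
Let $T_j$ be the Chebyshev polynomials of $[-L,L]$, so that $T_j(L\cos\vartheta)=\cos j\vartheta$. Define continuous functionals $\chi_j$ on $\mathcal H$, and a closed subspace $\mathcal K$, by
$$
H/g=\sum_{j\ge0}\chi_j(H)T_j,\qquad\mathcal K=\{H:\chi_j(H)=0\text{ for all }j<d\}.
$$

**Lemma 5.** *With constants independent of $d$:*

*(a) $\|T_{d-l}\,g\|\le C\omega^{-1}(2t)^{-l}$ for $0\le l\le d$;*

*(b) $|\chi_{d+l}(H)|\le C\omega t^{-l}\|H\|$ for $H\in\mathcal K$ and $l\ge0$.*

*Proof.* Repeated use of Lemma 4(a) gives
$$
\|x^{d-l}g\|\le N_l:=\rho_d^{-1}\{(d-l)!/d!\}^{1/2}\le\rho_d^{-1}(e/d)^{l/2}.
$$
For $j\le d$, only the powers $x^{j-2i}$ occur in $T_j$, and their coefficients are at most $(2/L)^{j-2i}d^i/i!$ in modulus. Therefore
$$
\|T_{d-l}\,g\|\le\omega^{-1}(2t)^{-l}\sum_i\frac{(eL^2/4)^i}{i!}, \tag{4.4}
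$$
which proves (a).

Let $\Pi_d$ be the projection onto $\mathcal H_d$. The coefficient of $M_{d-l}$ in $x^{d-l}g$ is $1/\rho_{d-l}$. By Lemma 4(b), this is asymptotic to $N_l$ for fixed $l$. Hence $\varepsilon_l=\|\Pi_d(x^{d-l}g)\|/N_l$ lies in $[0,1]$ and tends to zero as $d\to\infty$, for each fixed $l\ge1$. The bound (4.4) holds for $\Pi_d(T_{d-l}g)$ with an extra factor $\varepsilon_{l+2i}$ in the $i$th term. Dominated convergence gives
$$
\sum_{l=1}^d\omega t^l\,\|\Pi_d(T_{d-l}\,g)\|\to0. \tag{4.5}
$$

On the ellipse $x=\frac L2(z+z^{-1})$, $|z|=t$, we have $|x|\le\sqrt d/2$ and $|x|^d\le(Lt/2)^de^{4L^2}$. Lemma 4(c) and Cauchy's estimate in $z$ give
$$
|\chi_j(H_1)|\le C\omega t^{d-j}\|H_1\|\qquad(H_1\in\mathcal H_d,\ j\ge0). \tag{4.6}
$$

Now let $H\in\mathcal K$. Write $H=H_1+H_2$, where $H_2/g$ is the Taylor polynomial of $H/g$ of degree $d-1$. Then $H_1\in\mathcal H_d$ and $H_2=-\sum_{j<d}\chi_j(H_1)T_jg$. By (4.5) and (4.6), $\|\Pi_dH_2\|\le\frac12\|H_1\|$ for large $d$. Since $\Pi_dH=H_1+\Pi_dH_2$, we obtain $\|H_1\|\le2\|H\|$. Finally $\chi_j(H)=\chi_j(H_1)$ for $j\ge d$, so (4.6) proves (b). ∎

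### 4.4. Linearization of the likelihood gradient

Assume that $hm^2\to0$, and let $J=\lceil12m\rceil$. Note that $C^J=n^{o(1)}$ and $J^{-J/2}=n^{-6+o(1)}$. Define
$$
\Gamma(x)=\sqrt n\,e^{x^2/2}D(x),\qquad\xi=\sqrt n\sum_{j\le J}\{(P_n-P)(q_j/\Lambda)\}M_j,
$$
and define $U\in\mathcal H$ by
$$
\langle H,U\rangle=\sqrt n\int H(x)e^{-x^2/2}\,d(\hat F-F)(x).
$$
The functions $q_j/\Lambda$ are orthonormal in $L^2(P)$. Hence, for deterministic $H\in\mathcal H$,
$$
E\langle H,\xi\rangle^2\le\|H\|^2. \tag{4.7}
$$

**Lemma 6.** *Fix a disc. With probability tending to 1, $\|\hat f-f_Y\|_1\le n^{-1/3}$, and there is $H_*=\xi-U+e_n\in\mathcal H$ such that $\|e_n\|\le n^{-1/3}$ and $|\Gamma-H_*|\le n^{-4}$ on the disc.*

*Proof.* The sum $\sum_{j\le J}q_j(y)^2$ is the largest value of $q(y)^2$ over polynomials of degree at most $J$ and unit norm. Since $w\ge ce^{-y^2}$, comparison with Hermite polynomials and (4.3) give
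$$
\sum_{j\le J}q_j(y)^2\le C^J(1+y^2/J)^J .
$$
Integration then shows that all such $q$ satisfy
$$
P(q/\Lambda)^4\le C^J=n^{o(1)}. \tag{4.8}
$$

With probability tending to 1, $\max_i|Y_i|\le2\sqrt{\log n}$. Put $u=\hat f/f_Y-1$. At the observations, $|q_j|$ for $j\le J$, $\Lambda^{\pm1}$ and $(1+u)^{\pm1}$ are then all at most $n^{o(1)}$. By Chebyshev's inequality and (4.8), we may also assume that $\|\xi\|\le n^{o(1)}$, and that the empirical Gram matrix of the $q_j/\Lambda$, $j\le J$, is within $n^{-1/2+o(1)}$ of the identity in operator norm.

The Taylor remainder of $e^{xy}$ after degree $J$ is at most $|xy|^{J+1}e^{|xy|}/(J+1)!$. For $x$ in a fixed disc, this is at most $n^{-6+o(1)}$ both in $L^2(w)$ and at the observations. The same two bounds hold for the difference between $e^{xy}$ and its orthogonal projection $\sum_{j\le J}M_j(x)q_j(y)$. Since $\Lambda u=\int e^{xy-x^2/2}d(\hat F-F)(x)$, they also hold for $\Lambda u-v$, where $v$ is the corresponding projection of $\Lambda u$.

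Lemma 2 with $k=J$ gives $P_n(1+u)^{-1}\le1+n^{-5}$. The identity
$$
(1+u)^{-1}=1-u+u^2/(1+u) \tag{4.9}
$$
now yields $P_nu^2\le n^{o(1)}(P_nu+n^{-5})$. Because $Pu=0$, we have $P_nu\le n^{-1/2}\|\xi\|\|v\|+n^{-5}$. The Gram matrix bound gives $P_nu^2\ge\frac14\|v\|^2-n^{-5}$. Thus $\|v\|\le n^{-1/2+o(1)}$. The same bound follows for $\max_i|u(Y_i)|$ and for $\|\hat f-f_Y\|_1\le\|\Lambda u\|$.

Let $\eta(q)=P_n[q/\{\Lambda(1+u)\}]-P(q/\Lambda)$, so that $\Gamma(x)=\sqrt n\,\eta(e^{x\,\cdot})$. Set $H_*=\sqrt n\sum_{j\le J}\eta(q_j)M_j$. The projection bounds give $|\Gamma-H_*|\le n^{-4}$. By (4.9) and the Gram matrix bound, uniformly in $j\le J$,
$$
\eta(q_j)=(P_n-P)(q_j/\Lambda)-\langle q_j,v\rangle+O(n^{-1+o(1)}).
$$
Since $U=\sqrt n\,\widetilde{\Lambda u}$, the bound on $e_n$ follows. ∎

### 4.5. Proof of Theorem 2(ii) and (iii)

We show that every subsequence along which $hm^2\to0$ has a further subsequence on which the probabilities in (ii) are bounded away from zero. The constant $c$ in the statement will not depend on the subsequence.

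**Step 1: the critical degree.** Let $s_j=\sqrt n\,\rho_j(L/2)^j$, so that $s_{j-1}/s_j\asymp\sqrt j$. Let $d_0$ be the first index with $s_{d_0}\le1$. Pass to a subsequence on which $s_{d_0-1}$ either tends to infinity or is bounded. Take $d=d_0$ in the first case and $d=d_0-1$ in the second. In the notation of Lemma 5, for some constant $S$,
$$
s:=\sqrt n\,\omega\le S,\qquad st\to\infty. \tag{4.10}
$$
Lemma 4(b) gives $d\log d\sim\log n$, so $d\sim m$.

Put $\gamma=ge^{-x^2/2}$, which lies between positive constants on $[-L,L]$. Let $\mu_j=\int T_j\gamma\,d(\hat F-F)$. Then $|\mu_j|\le C$ and $\langle H,U\rangle=\sqrt n\sum_j\chi_j(H)\mu_j$.

Let $\Pi$ be the projection onto $\mathcal K$. For $j\ge d$, let $v_j\in\mathcal K$ represent the restriction of $\chi_j$ to $\mathcal K$. Lemma 5 gives
$$
\|v_{d+l}\|\le C\omega t^{-l},\qquad\|v_d\|\ge c\omega,\qquad\|\Pi U\|\le C_2S, \tag{4.11}
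$$
for a fixed $C_2$. The lower bound uses $T_dg\in\mathcal K$ and $\chi_d(T_dg)=1$.

**Step 2: an event of positive probability.** We claim that $\zeta=\langle v_d,\xi\rangle/\|v_d\|$ is asymptotically $N(0,1)$. Write $\zeta=\sqrt n(P_n-P)(q/\Lambda)$, where $\tilde q$ is the projection of $v_d/\|v_d\|$ onto the span of $M_0,\dots,M_J$.

By Lemma 4, a unit vector $H\in\mathcal H_{J+1}$ satisfies $|H|\le n^{-5}$ on $[-L,L]$, so $|\chi_j(H)|\le Cn^{-5}$ for all $j$. Since $H-\sum_{j<d}\chi_j(H)T_jg\in\mathcal K$, we get $|\langle v_d,H\rangle|\le Cn^{-5}=o(\omega)$. Thus $\tilde q-v_d/\|v_d\|\to0$ in norm, and $P(q/\Lambda)^2\to1$.

The mean is $P(q/\Lambda)=\int\tilde qe^{-x^2/2}dF$. This functional of $\tilde q$ has norm 1, and by Lemma 5(b) its value at $v_d/\|v_d\|$ is $O(\omega)$. So the mean tends to zero. Lyapunov's theorem and (4.8) prove the claim.

Next let
$$
W=\omega t\sum_{l=1}^dl\,|\langle(1-\Pi)(T_{d-l}\,g),\xi\rangle|+\omega^{-1}\sum_{l\ge0}(t/2)^l|\langle v_{d+l},\xi\rangle| .
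$$
By (4.7), (4.11) and Lemma 5(a), $EW\le C$. For a sufficiently large constant $W_0$, the event
$$
(-1)^d\zeta\le-(C_2S+2),\qquad W\le W_0 \tag{4.12}
$$
therefore has probability bounded away from zero. We work on its intersection with the event of Lemma 6. Constants denoted by $C'$ may depend on $S$ and $W_0$.

**Step 3: the coefficients of the gradient.** Define
$$
c_j=\chi_j(H_*),\qquad H_0=\sum_{j<d}c_jT_jg,\qquad a=\max_{1\le l\le d}\frac{|c_{d-l}|}{l\omega}.
$$
Lemma 5(a) gives $\|H_0\|\le Ca/t$. Since $H_*-H_0\in\mathcal K$, we have $c_j=\langle v_j,H_*-H_0\rangle$ for $j\ge d$. Hence
$$
|c_j-\langle v_j,\xi\rangle|\le\|v_j\|\{C_2S+Ca/t+o(1)\},\qquad j\ge d, \tag{4.13}
$$
and in particular
$$
|c_{d+l}|\le C'\omega(1+a/t)(2/t)^l,\qquad l\ge0. \tag{4.14}
$$

Projecting $H_*=\xi-U+e_n$ onto $\mathcal K^\perp$ gives
$$
U=\Pi U+(1-\Pi)(\xi+e_n-H_0). \tag{4.15}
$$
Take the inner product with $H_0$ and discard the nonpositive term $-\|(1-\Pi)H_0\|^2$. This gives $\langle H_0,U\rangle\le C'a/t$, that is,
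$$
\sum_{j<d}c_j\mu_j\le C'a\omega/(st).
$$
Now use Lemma 2 with $k=J$, together with $\int D\,d\hat F=0$ and (4.14). With the $L^1$ norm taken on $[-L,L]$,
$$
\|H_*/g\|_1\le C\sum_jc_j\mu_j+Cn^{-4}\le C'\omega\{1+a/t+a/(st)\}. \tag{4.16}
$$

The Chebyshev coefficients $b_j$ of any continuous function $\Phi$ on $[-L,L]$ satisfy
$$
|b_{d-l}|\le Cl\|\Phi\|_1+|b_d|+|b_{d+1}|,\qquad1\le l\le d. \tag{4.17}
$$
Indeed, the identity $\cos j\vartheta-\cos(j+2)\vartheta=2\sin\{(j+1)\vartheta\}\sin\vartheta$ gives $|b_j-b_{j+2}|\le C\|\Phi\|_1$, with $b_0$ doubled when $j=0$.

Apply (4.17) to $H_*/g$. By (4.14) and (4.16), $a\le C'\{1+a/t+a/(st)\}$. In view of (4.10), this proves $a\le C'$. Then (4.11)–(4.13) give
$$
(-1)^dc_d\le-c\,\omega. \tag{4.18}
$$
Also, taking inner products of (4.15) with the functions $T_{d-l}g$ gives
$$
\sum_{l=1}^dl\,|\mu_{d-l}|\le C'/(st)\to0. \tag{4.19}
$$

**Step 4: counting zeros.** Consider the ellipse $x=\frac L2(z+z^{-1})$, $|z|=R$, for a large constant $R$. On it, $|T_j|\le R^j$ and $|T_d|\ge R^d/3$. Step 3 shows that
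$$
|\Gamma/g-c_dT_d|\le C'\omega R^d\Big\{\sum_{l\ge1}lR^{-l}+\sum_{l\ge1}(2R/t)^l\Big\}+O(n^{-4}).
$$
By (4.18), this is less than $|c_dT_d|$ if first $R$ and then $n$ are large enough. Rouché's theorem shows that $\Gamma$ has exactly $d$ zeros $z_1,\dots,z_d$ inside the ellipse, counted with multiplicity. Also by (4.18), $\Gamma$ is negative at the left vertex of the ellipse.

The polynomial $p(x)=\prod_i(z_i-x)$ is real, and is positive at and to the left of that vertex. The ratio $\Gamma/p$ has no zeros inside the ellipse, so it is negative on $[-L,L]$. By the optimality conditions, $p\ge0$ on the lattice and $p=0$ on the support of $\hat F$.

**Step 5: mass at the first lattice point.** Translate back to $[0,b]$, and suppose that $\hat\pi>0$. Then $p(0)=0$. The polynomial $p(x)/x$ is negative far to the left and nonnegative at $x_1$, so it has a real zero $z_*\le x_1$. Put
$$
Q(x)=p(x)/(x-z_*).
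$$
This polynomial has degree $d-1$ and is nonnegative at $x_2,\dots,x_r$. It vanishes at zero and at every support point of $\hat F$ other than $x_1$.

Lemma 1, applied to $-Q$ with weight $\gamma f$, gives $\int Q\gamma\,dF\ge c\|Q\|_1$. By (4.17) and (4.19), $\int Q\gamma\,d(\hat F-F)=o(\|Q\|_1)$. Therefore
$$
\gamma(x_1)Q(x_1)\hat F\{x_1\}=\int Q\gamma\,d\hat F\ge c\|Q\|_1 .
$$
On the other hand, (4.2) gives $|Q(x_1)|\le h\|Q'\|_\infty\le Chd^4\|Q\|_1$. On our event we have thus proved that
$$
\text{either}\quad\hat\pi=0\quad\text{or}\quad\hat F\{x_1\}\ge\frac c{hm^4},
$$
where $c$ does not depend on $S$ or $W_0$.

If $hm^4\to0$, the second alternative is eventually impossible, so $\hat\pi=0$. In general, Lemma 6 allows us to use Lemma 3 with $k=\lfloor m\rfloor$. Under the second alternative it gives
$$
\pi-\hat\pi\ge\frac c{2hm^4}-\frac C{m^2}\ge\frac c{4hm^4},
$$
because $hm^2\to0$. This proves (ii).

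For (iii), suppose that $r=o(m^4)$. Then $\hat\pi\to\pi$ almost surely by (i), and $\hat F\to F$ weakly by Theorem 1(i). The lattice part therefore has a continuous limit, and convergence is uniform. Uniform convergence in turn implies $\hat\pi=\hat F(0)\to\pi$. Finally, if $r/m^4$ is bounded away from zero along a subsequence, the proof of (ii) along that subsequence rules out convergence of $\hat\pi$ to $\pi$ in probability. ∎

### 4.6. Proof of the Corollary

The constants in Section 4.2 depend only on $b$, $\sigma$, $c_1$ and $C_1$. The two events used there have probability tending to 1 uniformly over the class. This proves the upper bound.

For the lower bound, take $F$ with $f\equiv(c_1+C_1)/2$. By (4.2) and the Hahn–Banach theorem, there is a function $v$ on $[0,b]$ with $|v|\le1$ such that $\int pv=cJ^{-2}p(0)$ for all polynomials $p$ of degree at most $J$. For a small fixed $\varepsilon>0$, the distribution
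$$
F'=F+\varepsilon(cJ^{-2}\delta_0-v\,dx)
$$
belongs to the class and has the same first $J$ moments as $F$. The Taylor remainder bound in the proof of Lemma 6 gives $\|f_{F'}-f_Y\|_1\le n^{-5}$. The laws of the two samples are thus within $n^{-4}$ in total variation, while the two pointmasses differ by $\varepsilon cJ^{-2}\asymp m^{-2}$. No estimator can have error $o_p(m^{-2})$ under both. ∎
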